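# Conjugate gradients with gradient differences for ill-conditioned convex minimization

Claude

*Autonomous unpublished manuscript*

We analyze the Truncated-Newton method in which each Hessian–vector product is replaced by a difference of gradients over a fixed distance $h$. Arithmetic is exact, and the Hessian is positive definite, has condition number $\kappa$, and changes at a relative rate of at most $M$. We show that every run of the inner iteration is reproduced exactly by linear conjugate gradients on a larger matrix. The relative distance of this matrix from copies of the Hessian is governed by the total turning of the search directions. It follows that the usual $\sqrt\kappa$ iteration bound holds once $Mh$ is below $\kappa^{-1/4}$, up to a logarithmic factor. If the eigenvalues lie in $m$ clusters of bounded ratio, a distance *independent of $\kappa$* suffices, and a fixed residual test is met after $O(\log^{m-1}\kappa)$ differences. In contrast, arbitrary product errors of any fixed relative size can force order $\kappa$ iterations on a problem with three variables and two clusters.

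*Key words:* Truncated-Newton Methods, Conjugate Gradient Algorithms, Finite Differences, Backward Error Analysis.

## 1. Introduction

We study the problem

$$\underset{x\in R^n}{\text{minimize}}\quad f(x), \tag{1.1}$$

where $f$ has gradient $g(x)$ and Hessian $H(x)$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A^2=v^TAv$. For positive definite $A$ and $B$, let $\delta(A,B)$ be the least $t\ge0$ with $e^{-t}A\preceq B\preceq e^tA$. This is a metric, and $\delta(A^{-1},B^{-1})=\delta(A,B)$. We assume throughout:

(1) $f$ is twice continuously differentiable and $H(x)$ is positive definite.

(2) There is a constant $M$ such that

$$\delta(H(x),H(y))\le M\|x-y\|\quad\text{for all }x,y. \tag{1.2}$$

Condition (1.2) is known as quasi-self-concordance [2, 16]. It holds for a convex quadratic plus a sum $\sum_j\rho_j\psi_j(v_j^Tx)$ with $\rho_j\ge 0$ and $|\psi_j'''|\le\psi_j''$, as in logistic and exponential models. There $M=\max_j\|v_j\|$ whatever the weights $\rho_j$, so $M$ can remain fixed while the conditioning deteriorates.

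The Truncated-Newton method of Dembo and Steihaug [6] applies conjugate gradients (CG) to $H(x)p=-g(x)$ until the relative residual is small. When second derivatives are unavailable one uses

$$H(x)d\simeq\frac{g(x+\sigma d)-g(x)}{\sigma},\qquad \sigma=\frac h{\|d\|}; \tag{1.3}$$

see also O'Leary [13]. The method then needs only gradients and a few vectors of storage. However, (1.3) is nonlinear in $d$, so the orthogonality relations of CG are lost. Dembo and Steihaug pointed out that the convergence of this iteration was largely unexplained. They also observed that their method kept converging as $h$ was raised from $10^{-8}$ to $10^{-2}$.

Three kinds of later results bear on the question.

(i) Brown [4] treats differences in Krylov methods that keep all their directions. Boumal [3] proves global convergence of a safeguarded trust-region method with differences.

(ii) Golub and Ye [7] study inexact preconditioning. Gratton, Simon, Titley-Peloquin and Toint [8] control the gap between the true and the updated residual when products are inexact in the energy norm.

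(iii) Greenbaum [9] showed that a perturbed Lanczos or CG recurrence is an exact recurrence for a larger matrix. Chen [5] recently obtained such a matrix for the Lanczos algorithm as a perturbation of stacked copies of the original, with a bound linear in the local errors.

The bounds in (iii) are absolute, and they yield a convergence rate only when the perturbation is below the smallest eigenvalue. The error in (1.3) can be of order $Mh\|H\|\|d\|$, so this route calls for $Mh$ below $1/\kappa$, where $\kappa$ is the condition number.

We show that much larger distances are admissible, because the errors in successive differences are strongly related. Section 2 gives an exact model of the iteration and two bounds on the number of differences. Section 3 treats the outer iteration and errors in the gradients. Section 4 shows that our bound for clustered spectra cannot be derived from the size of the errors alone. Proofs are in the Appendix.

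## 2. The minor iteration with differences

Fix $x$ and write $g=g(x)\ne0$ and $H=H(x)$. Let $\kappa\ge\operatorname{cond}(H)$, let $p^N=-H^{-1}g$ be the Newton direction, and put $\phi(p)=g^Tp+\frac12p^THp$. Given $h>0$ and a forcing term $\eta\in(0,1)$, the search direction is computed as follows.

**Minor Iteration**

*Step 1:* Set $p_0=0$, $r_0=d_0=-g$, $i=0$.

*Step 2:* Let $q_i$ be the difference quotient (1.3) for $d=d_i$.

*Step 3:* Set $\alpha_i=\|r_i\|^2/d_i^Tq_i$, $\;p_{i+1}=p_i+\alpha_id_i$, $\;r_{i+1}=r_i-\alpha_iq_i$.

$$\textit{If }\ \|r_{i+1}\|\le\eta\|g\|\ \textit{ exit with }\ p=p_{i+1}. \tag{2.1}$$

*Step 4:* Set $\beta_i=\|r_{i+1}\|^2/\|r_i\|^2$, $\;d_{i+1}=r_{i+1}+\beta_id_i$. Increase $i$ and go to Step 2.

This is the iteration of [6] with the standard coefficients, and with no restarts or reorthogonalization. With $u_i=d_i/\|d_i\|$ we have

$$q_i=H_id_i,\qquad H_i=\int_0^1H(x+thu_i)\,dt. \tag{2.2}$$

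Each $H_i$ is positive definite, so no curvature test is needed. The iteration is thus CG with a matrix that changes at every step. Our first theorem replaces the changing matrix by a fixed one. It needs neither (2.2) nor any smallness assumption.

**Theorem 2.1.** *Let $H_{-1}=H$, and let $H_0,\dots,H_{k-1}$ be any symmetric positive definite matrices. Suppose that $k$ iterations are performed with $q_i=H_id_i$, and put*

$$V_k=\sum_{i=0}^{k-1}\delta(H_{i-1},H_i).$$

*There is a symmetric positive definite matrix $\hat H$ of order $n(k+1)$ with*

$$\delta\big(\hat H,\operatorname{diag}(H,\dots,H)\big)\le V_k \tag{2.3}$$

*such that exact CG for $\hat H$ and $\hat g=(g,0,\dots,0)$ produces the same $\alpha_i,\beta_i$ for $i<k$ and the same residual norms for $i\le k$. The vectors $p_i$ and $r_i$ are the sums of the $k+1$ blocks of their exact counterparts.*

Every eigenvalue of $\hat H$, however small, is within a factor $e^{V_k}$ of an eigenvalue of $H$. The idea of an exact model is Greenbaum's [9], and the use of $k+1$ copies is Chen's [5]. The new features here are that (2.3) is a relative bound and that it counts only the *changes* between consecutive matrices.

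For gradient differences these changes are at most $Mh\|u_i-u_{i-1}\|$. Until (2.1) is met, the directions turn slowly on average. As a result $V_k$ grows at most like $\sqrt k$, up to a logarithm.

**Theorem 2.2.** *Until the minor iteration exits, $V_k\le Mh\sqrt{2k\log(ek/\eta^2)}$. Let $\ell=\log(3\sqrt\kappa/\eta)$. If*

$$Mh\le\frac1{11\,\kappa^{1/4}\,\ell}, \tag{2.4}$$

*then it exits after $k\le\lceil\ell\sqrt{\kappa/2}\,\rceil$ differences, and*

$$\|p-p^N\|_H\le(\eta\sqrt\kappa+2Mh\sqrt k)\,\|p^N\|_H. \tag{2.5}$$

Severe ill-conditioning often comes from a few widely separated scales, as with penalty terms. Call $H$ *$(m,b)$-clustered* if its eigenvalues lie in $m$ intervals of the form $[a,ba]$, where $b\ge1$. The intervals may be arbitrarily far apart, and the algorithm need not know where they are. In this case the total turning is bounded independently of the number of iterations.

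**Theorem 2.3.** *Let $H$ be $(m,b)$-clustered and put $\Lambda=\sqrt{5(160b)^m}$. Suppose that*

$$Mh\le\frac1{5\Lambda^2\log(e/\eta)}. \tag{2.6}$$

*Then:*

(i) *throughout the minor iteration, $V_k\le\sqrt2\,Mh\,\Lambda\log(e\Lambda^2/\eta)\le\sqrt2/5$;*

(ii) *the number of differences is at most*

$$K=m\sqrt b\,\big(1+\sqrt b\log2\kappa\big)^{m-1}\log(2\Lambda/\eta); \tag{2.7}$$

(iii) *$p$ is a descent direction, with*

$$\phi(p)\le-\frac{\|g\|^2}{4\|H\|},\qquad \|p-p^N\|_H\le(\eta\sqrt\kappa+2Mh\Lambda)\,\|p^N\|_H .$$

Neither $\kappa$ nor $n$ appears in (2.6). Also, every Hessian is $(n,1)$-clustered. Hence, for given $n$, $M$ and $\eta$, one distance $h$ guarantees termination and descent at every nonstationary point of every function satisfying our assumptions.

The term $\eta\sqrt\kappa$ in the error bounds comes from using the Euclidean norm in (2.1). It is present with exact products as well.

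## 3. Extensions

### 3.1. The major iteration

Let $x^+=x+\tau p$, where $\tau>0$ satisfies

$$f(x^+)\le f(x)+\theta_1\tau g^Tp,\qquad g(x^+)^Tp\ge\theta_2g^Tp, \tag{3.1}$$

with $0<\theta_1<\frac12$ and $\theta_1<\theta_2<1$. To secure descent with differences, [6] altered the formula for $\alpha_i$. Under our hypotheses the standard formula suffices.

**Theorem 3.1.** *Suppose that the initial level set has finite diameter $D$ and that $\operatorname{cond}(H(x))\le\kappa$ on it. Let $f^*$ be the minimum of $f$, and keep $h$ and $\eta$ fixed. Assume either that the hypotheses of Theorem 2.3 hold throughout the level set, or that (2.4) holds and $\eta\le1/(4\sqrt\kappa)$. Then the method is well defined, and every major iteration satisfies*

$$f(x^+)-f^*\le\big(1-2\theta_1(1-\theta_2)\chi e^{-2MD}\big)\big(f(x)-f^*\big),$$

*where $\chi=3/4$ if $\eta\le1/(4\sqrt\kappa)$, and $\chi=1/(2\kappa)$ otherwise.*

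For clustered Hessians, fix $m$, $b$, $MD$, $\theta_1$ and $\theta_2$, and take $\eta=1/(4\sqrt\kappa)$. Then $Mh$ of order $1/\log2\kappa$ is admissible. Each halving of $f-f^*$ costs $O(\log^m2\kappa)$ differences and a bounded number of line searches.

### 3.2. Errors in the gradients

Suppose that evaluation errors change (2.2) into $q_i=H_id_i+e_i$, where $\|e_i\|_{H_i^{-1}}\le\nu\|d_i\|_{H_i}$ and $\nu<1$. Some multiple $E_i$ of a reflection, with $\|E_i\|\le\nu$, maps $H_i^{1/2}d_i$ to $H_i^{-1/2}e_i$. Then

$$q_i=H_i^{1/2}(I+E_i)H_i^{1/2}d_i .$$

Theorem 2.1 therefore applies, with $V_k$ increased by at most $-2k\log(1-\nu)$.

The proof of Theorem 2.3(ii) needs only $V_k\le\frac13$ for $k\le K$, and $\sqrt2/5+1/20<1/3$. So the bound (2.7) remains valid if $\nu\le1/(50K)$. For fixed $m$, $b$ and $\eta$, the required relative accuracy is an inverse power of $\log\kappa$.

## 4. Comparison with unstructured errors

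By (1.2) and (2.2), gradient differences satisfy

$$\|q_i-Hd_i\|_{H^{-1}}\le\varepsilon\|d_i\|_H \tag{4.1}$$

with $\varepsilon=e^{Mh}-1$. This inequality alone does not imply Theorem 2.3, however small $\varepsilon$ is.

**Theorem 4.1.** *Let $\varepsilon>0$, $\kappa\ge1$, $H=\operatorname{diag}(1,1,1/\kappa)$, $g=-(1,0,1)^T$ and $\eta=\frac12$. Replace Step 2 by $q_i=(H+\varepsilon J)d_i$, where $J(v_1,v_2,v_3)^T=(v_2,-v_1,0)^T$. Then (4.1) holds, but the minor iteration does not exit within $e^{-9/\varepsilon}\kappa/22$ iterations.*

Thus, with two clusters and a fixed small error level, gradient differences need $O(\log\kappa)$ iterations. General errors obeying the same bound can require a number proportional to $\kappa$. The mechanism is related to the persistence of poor directions in the Fletcher–Reeves method, described by Powell [15].

## 5. Conclusion

For convex functions satisfying our assumptions, CG with gradient differences is exactly linear CG on a larger matrix. How close that matrix is to copies of the Hessian depends on how far the directions turn, and the residual test of [6] limits the turning. For clustered spectra and a fixed forcing term, this makes the admissible differencing distance independent of the condition number.

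We have not treated indefinite Hessians or rounding errors in the vector updates. The constants are not optimized, and we do not know whether the exponent $1/4$ in (2.4) is best possible.

## Appendix

We use the scaled quantities

$$\omega_i=\|r_i\|^{-2},\qquad z_i=\omega_id_i,\qquad\gamma_i=\alpha_i/\omega_i,\qquad a_i=\alpha_iq_i,\qquad S_i=\sum_{j\le i}\omega_j,$$

with $z_{-1}=0$. The iteration becomes

$$z_i=z_{i-1}+\omega_ir_i,\qquad r_{i+1}=r_i-a_i,\qquad p_{i+1}=p_i+\gamma_iz_i, \tag{A.1}$$

and the definition of $\alpha_i$ gives $z_i^Ta_i=1$. By induction, for any products with $d_i^Tq_i>0$,

$$z_i^Tr_i=1,\qquad z_i^Tr_{i+1}=0,\qquad\|z_i\|^2=S_i. \tag{A.2}$$

In particular $d_i\neq0$. When $q_i=H_id_i$ we also have $a_i=\gamma_iH_iz_i$ and $\gamma_i=1/z_i^TH_iz_i$. The standard properties of exact CG [10] are used freely.

Let $\mathcal P$ be the space of polynomials $y(w)=\sum_jy_jw^j$ with coefficients in $R^n$. For positive definite $G$ put $\|y\|_G^2=\sum_jy_j^TGy_j$, and write $\langle\cdot,\cdot\rangle$ for the inner product with $G=I$. The matrix in the next lemma is an elementary Blaschke–Potapov factor [14].

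**Lemma A.1.** *Let $a\ne0$, $z=Ga/a^TGa$ and $F=I+(w-1)az^T$. Every $y\in\mathcal P$ can be written uniquely as $y=ca+Fy'$ with $c\in R$ and $y'\in\mathcal P$, and*

$$\|y\|_G^2=c^2\|a\|_G^2+\|y'\|_G^2.$$

**Proof.** Write $y=\psi a+y^\circ$, where $\psi=z^Ty$ is a scalar polynomial and $z^Ty^\circ=0$. The two parts are $G$-orthogonal. The matrix $F$ multiplies the first by $w$ and fixes the second. Hence $c=\psi(0)$ and $y'=w^{-1}(\psi-\psi(0))a+y^\circ$, and the norm identity follows. ∎

**Proof of Theorem 2.1.** We form two products of such factors, one for each inner product in CG. Put $t=w-1$, $\Phi_0=\Psi_0=I$, and

$$\Phi_{i+1}=\Phi_i(I+t\omega_ir_ir_i^T),\qquad\Psi_{i+1}=\Psi_i(I+ta_iz_i^T),\qquad 0\le i<k.$$

By (A.1) and (A.2),

$$(I+tr_iz_{i-1}^T)(I+t\omega_ir_ir_i^T)=I+tr_iz_i^T=(I+ta_iz_i^T)(I+tr_{i+1}z_i^T).$$

Induction therefore gives

$$\Phi_i=\Psi_i(I+tr_iz_{i-1}^T),\qquad0\le i\le k. \tag{A.3}$$

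Define $\hat r_i=\Phi_ir_i$ for $i\le k$. For $i<k$ define $\hat a_i=\Psi_ia_i$ and $\hat z_i=\sum_{j\le i}\omega_j\hat r_j$. All of these have degree at most $k$. By (A.2) and (A.3), $\hat r_i=\Psi_ir_i$ and $\hat r_{i+1}=\Psi_ir_{i+1}$. Thus

$$\hat r_{i+1}=\hat r_i-\hat a_i. \tag{A.4}$$

First apply Lemma A.1 repeatedly with $G=I$ and $a=r_0,r_1,\dots$. For each $j\le k$, every $y$ has a unique expansion

$$y=\sum_{i<j}b_i\hat r_i+\Phi_jy',\qquad\|y\|^2=\sum_{i<j}b_i^2\|r_i\|^2+\|y'\|^2. \tag{A.5}$$

It follows that $\hat r_0,\dots,\hat r_k$ are orthogonal, that $\|\hat r_i\|=\|r_i\|$, and that $b_i=\omega_i\langle\hat r_i,y\rangle$.

Next apply the lemma repeatedly with $G=H_i^{-1}$ and $a=a_i$, for which $z=z_i$ and $\|a\|_G^2=\gamma_i$. This gives unique expansions

$$y=\sum_{i<j}c_i(y)\hat a_i+\Psi_jy^{(j)},\qquad j\le k.$$

For $j\le i$, (A.4) gives $\hat r_j=\hat a_j+\dots+\hat a_i+\Psi_{i+1}r_{i+1}$, so $c_i(\hat r_j)=1$. By (A.3), $c_i$ vanishes on $\Phi_{i+1}\mathcal P$. Applying $c_i$ to (A.5) with $j=i+1$, we obtain

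$$c_i(y)=\langle\hat z_i,y\rangle. \tag{A.6}$$

Now consider the quadratic forms

$$Q_j(y)=\sum_{i<j}\gamma_ic_i(y)^2+\|y^{(j)}\|^2_{H_{j-1}^{-1}},\qquad0\le j\le k.$$

We have $Q_0(y)=\|y\|_{H^{-1}}^2$. By Lemma A.1, $Q_{j+1}$ is obtained from the expression for $Q_j$ by replacing $H_{j-1}$ with $H_j$. Hence

$$e^{-V_k}Q_0\le Q_k\le e^{V_k}Q_0.$$

Identify the polynomials of degree at most $k$ with $R^{n(k+1)}$, and define $\hat H$ on this space by $Q_k(y)=\langle y,\hat H^{-1}y\rangle$. Then (2.3) holds.

The expansion of $\hat a_i$ has $c_i=1$ and all other terms zero. By (A.6),

$$\langle\hat H^{-1}\hat a_i,y\rangle=\gamma_ic_i(y)=\gamma_i\langle\hat z_i,y\rangle .$$

So $\hat a_i=\gamma_i\hat H\hat z_i$ and $\langle\hat z_i,\hat H\hat z_i\rangle=1/\gamma_i$. Together with (A.4) and $\|\hat r_i\|^{-2}=\omega_i$, these are the scaled recurrences of exact CG for $\hat H$, started from the constant polynomial $-g$. Finally, summing the blocks means setting $w=1$, where $\Phi_i=I$. ∎

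Since $c_i(\hat r_0)=1$, the proof also gives

$$\Gamma:=\sum_{i<k}\gamma_i\le Q_k(\hat r_0)\le e^{V_k}\|g\|_{H^{-1}}^2. \tag{A.7}$$

**Lemma A.2.** *For the matrices (2.2),*

$$V_k\le\sqrt2\,Mh\sum_{i<k}\sqrt{\omega_i/S_i}. \tag{A.8}$$

*If moreover $Mh\le\frac1{11}$, $V_k\le\frac13$ and $\sum_{i<k}\sqrt{\gamma_i}\le C\sqrt\Gamma$, then*

$$\|p_k-p^N\|_H\le\|r_k\|_{H^{-1}}+2MhC\|p^N\|_H, \tag{A.9}$$

$$-\phi(p_k)\ge\big(\tfrac12-MhC^2\big)\Gamma. \tag{A.10}$$

**Proof.** Integrating (1.2) gives $\delta(H,H_i)\le Mh$ and, for $i\ge1$, $\delta(H_{i-1},H_i)\le Mh\|u_i-u_{i-1}\|$. By (A.2), $u_{i-1}^Tu_i=\sqrt{S_{i-1}/S_i}$. Therefore

$$\|u_i-u_{i-1}\|^2\le2(1-S_{i-1}/S_i)=2\omega_i/S_i.$$

As $\omega_0/S_0=1$, this proves (A.8).

Let $\xi_i=\gamma_iz_i$ and $\varepsilon=e^{Mh}-1$. Then

$$\xi_i^Tr_i=\xi_i^TH_i\xi_i=\gamma_i,\qquad \|H^{-1/2}(H_i-H)H^{-1/2}\|\le\varepsilon,\qquad\sum_i\|\xi_i\|_H\le C\sqrt{(1+\varepsilon)\Gamma}.$$

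From $r_i=-g-\sum_{j<i}H_j\xi_j$ we obtain

$$H(p_k-p^N)=-r_k-\sum_i(H_i-H)\xi_i,$$

$$-\phi(p_k)=\tfrac12\Gamma+\sum_{j<i}\xi_i^T(H_j-H)\xi_j+\tfrac12\sum_i\xi_i^T(H_i-H)\xi_i.$$

The first identity and (A.7) give (A.9), because $\varepsilon\sqrt{1+\varepsilon}\,e^{1/6}\le2Mh$. In the second, the two sums together have modulus at most

$$\tfrac12\varepsilon\Big(\sum_i\|\xi_i\|_H\Big)^2\le MhC^2\Gamma. \qquad ∎$$

**Proof of Theorem 2.2.** If $k$ iterations are performed, then $\omega_i\le\omega_0/\eta^2$ for $i<k$. Hence

$$\sum_{i<k}\omega_i/S_i\le1+\log(S_{k-1}/S_0)\le\log(ek/\eta^2).$$

The bound on $V_k$ follows from (A.8) and the Cauchy–Schwarz inequality.

Let $k\le k^*=\lceil\ell\sqrt{\kappa/2}\,\rceil$. Then $k\le2\ell\sqrt\kappa$ and $\log(ek/\eta^2)\le3\ell$, so (2.4) gives $V_k\le\sqrt{12}/11<\frac13$. Consequently $\operatorname{cond}(\hat H)<2\kappa$. The Chebyshev bound for exact CG gives

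$$\|r_k\|\le2\sqrt{2\kappa}\,e^{-2k/\sqrt{2\kappa}}\|g\|,$$

which is below $\eta\|g\|$ for $k=k^*$. At exit, $\|r_k\|_{H^{-1}}\le\eta\sqrt\kappa\,\|p^N\|_H$. So (2.5) follows from (A.9) with $C=\sqrt k$. ∎

For clustered spectra we replace the Cauchy–Schwarz inequality by an estimate that does not involve the number of terms. The test function in part (b) of its proof is of the kind used for discrete Hardy inequalities [12].

**Lemma A.3.** *Let $\hat H$ be positive definite, with eigenvalues in $m$ intervals of the form $[s,Bs)$. Let $v_0,\dots,v_N$ be nonzero orthogonal vectors, and put $\mu_i=\|v_i\|^{-2}$. Suppose that, for some positive $l_0,\dots,l_{N-1}$,*

$$\mu_i\hat Hv_i=\frac{v_i-v_{i-1}}{l_{i-1}}+\frac{v_i-v_{i+1}}{l_i},\qquad0<i<N. \tag{A.11}$$

*Then*

$$\Big(\sum_i\sqrt{\mu_i}\Big)^2\le5\big(40(B+2)\big)^m\sum_i\mu_i.$$

**Proof.** For a set $I$ of consecutive indices and a function $\psi$ on $I$, put $\mu(I)=\sum_I\mu_i$ and

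$$E_I(\psi)=\sum_{i,i+1\in I}\frac{(\psi_{i+1}-\psi_i)^2}{l_i},$$

$$\operatorname{Var}_I\psi=\min_c\sum_I\mu_i(\psi_i-c)^2=\frac1{\mu(I)}\sum_{i<j}\mu_i\mu_j(\psi_i-\psi_j)^2.$$

Let $T_I$ represent $E_I$ in the inner product with weights $\mu_i$. Its kernel consists of the constants. Its least positive eigenvalue is $\lambda(I)=\min E_I(\psi)/\operatorname{Var}_I\psi$. For a single index put $\lambda(I)=\infty$.

We first show that *an interval free of eigenvalues of $\hat H$ contains at most two eigenvalues of $T_I$.* The map $U\psi=\sum_I\mu_i\psi_iv_i$ is an isometry. By (A.11), $\hat HU\psi=UT_I\psi$ whenever $\psi$ vanishes at both ends of $I$. Suppose that $T_I$ has three eigenvalues in $[c-\rho,c+\rho]$. Some nonzero combination $\psi$ of their eigenvectors vanishes at both ends. Then $\|(\hat H-c)U\psi\|\le\rho\|U\psi\|$, so $\hat H$ has an eigenvalue in $[c-\rho,c+\rho]$, as claimed.

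Given a level $t\in(0,\infty]$, partition $I$ from left to right into sets $I_1,\dots,I_L$, extending each for as long as $\lambda(I_j)\ge t$. For $j<L$, let $I_j^+$ be $I_j$ together with the next index, so that $\lambda(I_j^+)<t$. Suppose that $\lambda(I)\ge s$. We estimate $\sum_j\sqrt{\mu(I_j)}$ in two cases.

(a) *$\hat H$ has no eigenvalue in $[s,t)$.* The sets $I_j^+$ with $j<L$ odd are disjoint. On each take an eigenfunction for $\lambda(I_j^+)$, and extend it to $I$ by its end values.

These functions and the constants span a space of dimension $1+\lfloor L/2\rfloor$. Their energies add. On $I_j^+$ the $j$th function has mean zero and all the others are constant. The Rayleigh quotient of $T_I$ on this space is therefore below $t$.

So $T_I$ has at least $\lfloor L/2\rfloor$ eigenvalues in $[s,t)$. Hence $L\le5$, and

$$\sum_j\sqrt{\mu(I_j)}\le\sqrt{5\mu(I)}. \tag{A.12}$$

(b) *$t=Bs$.* For $j<L$ choose $\psi$ on $I_j^+$ with $E_{I_j^+}(\psi)<t\operatorname{Var}_{I_j^+}\psi$. Replacing its increments by their absolute values preserves the energy and does not decrease the variance. We may thus assume that $\psi$ increases from $0$ to $1$. Its energy is then below $Bs\,\mu(I_j^+)/4$.

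Extend $\psi$ to $I$ by its end values. If $X$ and $Y$ are the masses of $I$ to the left and right of $I_j$, then $\operatorname{Var}_I\psi\ge\frac12\min(X,Y)$. Since $\lambda(I)\ge s$,

$$\min(X,Y)\le\tfrac B2\,\mu(I_j\cup I_{j+1}).$$

Group the $I_j$ into consecutive pairs, the last group possibly a single set. Let $W_e$ be the mass of group $e$, and let $X_e,Y_e$ be the masses to its left and right. Then $\min(X_e,Y_e)\le\frac B2W_e$ for every $e$. The groups with $X_e\le Y_e$ form an initial segment, and for them

$$\sqrt{W_e}\le\sqrt{1+B/2}\,\frac{W_e}{\sqrt{X_e+W_e}}\le2\sqrt{1+B/2}\,\big(\sqrt{X_e+W_e}-\sqrt{X_e}\big).$$

These bounds telescope, and the remaining groups are treated in the same way from the right. Thus $\sum_e\sqrt{W_e}\le2\sqrt{(B+2)\mu(I)}$, and

$$\sum_j\sqrt{\mu(I_j)}\le\sqrt{8(B+2)\mu(I)}. \tag{A.13}$$

To finish, let $s_1$ be the least eigenvalue of $\hat H$, and let $s_{c+1}$ be the least eigenvalue not below $Bs_c$. This sequence has $m'\le m$ terms, since no two lie in the same given interval. Start with $I=\{0,\dots,N\}$ and $s=0$, and refine the partition successively at the levels

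$$s_1,\ Bs_1,\ s_2,\ Bs_2,\ \dots,\ s_{m'},\ Bs_{m'},\ \infty.$$

The final partition consists of single indices. We have used (A.12) at $m'+1$ levels and (A.13) at $m'$ levels, which gives the result. ∎

**Proof of Theorem 2.3.** Suppose that $k$ iterations have been performed and that $V_k\le\frac13$. Since $e^{2/3}<2$, the matrix $\hat H$ of Theorem 2.1 has condition number below $2\kappa$, and its eigenvalues lie in $m$ intervals $[s,2bs)$.

The exact CG recurrences give (A.11) in two ways:

- with $v_i=\hat r_i$, $\mu_i=\omega_i$, $l_i=\gamma_i$;
- with $v_i=\hat H^{1/2}\hat z_i$, $\mu_i=\gamma_i$, $l_i=\omega_{i+1}$.

As $40(2b+2)\le160b$, Lemma A.3 yields

$$F_j:=\sum_{i\le j}\sqrt{\omega_i}\le\Lambda\sqrt{S_j},\qquad\sum_{i<k}\sqrt{\gamma_i}\le\Lambda\sqrt\Gamma, \tag{A.14}$$

the first for every $j\le k$ with $r_j\ne0$.

(i) We use induction, starting from $V_0=0$. Suppose that the iteration has not exited after $k$ iterations, so that $\sqrt{\omega_i}<F_0/\eta$ for $i\le k$. Then $S_k<F_kF_0/\eta$. Together with $F_k^2\le\Lambda^2S_k$, this gives

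$$F_k<\Lambda^2F_0/\eta,\qquad S_k<\frac{\Lambda^2}{\eta^2\|g\|^2}. \tag{A.15}$$

Therefore

$$\sum_{i\le k}\sqrt{\omega_i/S_i}\le\Lambda\sum_{i\le k}\frac{\sqrt{\omega_i}}{F_i}\le\Lambda\Big(1+\log\frac{F_k}{F_0}\Big)\le\Lambda\log\frac{e\Lambda^2}\eta .$$

By (A.8), $V_{k+1}\le\sqrt2Mh\Lambda\log(e\Lambda^2/\eta)$. Since $\Lambda>28$, we have $\log(e\Lambda^2/\eta)\le\Lambda\log(e/\eta)$. So (2.6) gives $V_{k+1}\le\sqrt2/5<\frac13$, which completes the induction.

(ii) We use a product of Chebyshev polynomials, as is customary for clustered spectra [1, 11]. Put $\ell'=\log(2\Lambda/\eta)>4$, $N_0=0$, and

$$n_c=\Big\lceil\sqrt{b/2}\,\big(\ell'+N_{c-1}\log2\kappa\big)\Big\rceil,\qquad N_c=N_{c-1}+n_c.$$

Then $N_c\le(1+\sqrt b\log2\kappa)N_{c-1}+\sqrt b\,\ell'$, so $N_m\le K$.

Suppose that there is no exit in $k=N_m$ iterations. Take $s_1,\dots,s_{m'}$ as in Lemma A.3, with $B=2b$. Let $P_c$ be the Chebyshev polynomial of degree $n_c$ for $[s_c,2bs_c]$, normalized by $P_c(0)=1$. Its modulus is at most

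- $2e^{-n_c/\sqrt{b/2}}$ on that interval;
- $1$ on $[0,2bs_c]$;
- $(2\kappa)^{n_c}$ on the spectrum of $\hat H$, because its roots are at least $s_1$.

Hence $P=\prod_cP_c$ has modulus at most $2e^{-\ell'}=\eta/\Lambda$ on the spectrum of $\hat H$.

Since $P(0)=1$ and $\deg P\le k$, we can write $P(\hat H)\hat r_0=\sum_{i\le k}t_i\hat r_i$ with $\sum t_i=1$. Orthogonality and the Cauchy–Schwarz inequality give

$$1\le S_k\|P(\hat H)\hat r_0\|^2\le S_k\,\eta^2\|g\|^2/\Lambda^2,$$

contradicting (A.15).

(iii) By (A.14), Lemma A.2 applies with $C=\Lambda$. The error bound follows from (A.9). By (A.10) and (2.6),

$$-\phi(p)\ge\tfrac3{10}\gamma_0\ge\tfrac3{10}\,e^{-Mh}\frac{\|g\|^2}{\|H\|}\ge\frac{\|g\|^2}{4\|H\|}.$$

In particular $g^Tp<0$. ∎

**Proof of Theorem 3.1.** We claim that $-\phi(p)\ge\frac\chi2\|g\|_{H^{-1}}^2$. For $\chi=1/(2\kappa)$ this follows from Theorem 2.3(iii). If $\eta\le1/(4\sqrt\kappa)$, either theorem gives $\|p-p^N\|_H\le\frac12\|p^N\|_H$. The claim with $\chi=\frac34$ then follows from $-2\phi(p)=\|p^N\|_H^2-\|p-p^N\|_H^2$.

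Thus $p$ is a descent direction. Since $f$ is bounded below, a step satisfying (3.1) exists. The level set is convex, and the Hessian varies on it by a factor of at most $e^{MD}$. The second condition in (3.1) therefore gives

$$(1-\theta_2)|g^Tp|\le\tau e^{MD}\|p\|_H^2.$$

By the first condition,

$$f(x)-f(x^+)\ge\theta_1(1-\theta_2)e^{-MD}\frac{(g^Tp)^2}{\|p\|_H^2}\ge-2\theta_1(1-\theta_2)e^{-MD}\phi(p).$$

Combining this with the claim and with $f(x)-f^*\le\frac12e^{MD}\|g\|_{H^{-1}}^2$ gives the result. ∎

**Proof of Theorem 4.1.** Inequality (4.1) is immediate. Also $d_i^Tq_i=d_i^THd_i$, so (A.1) and (A.2) hold. Write $z_i=(z_i',\zeta_i)$ and $r_i=(r_i',\rho_i)$ with $z_i',r_i'\in R^2$. Put $y_i=\|z_i'\|^2$ and $\Delta_i=\det(z_i',r_i')$. Then $y_0=\frac14$, $\Delta_0=0$, and

$$\gamma_i=\frac1{y_i+\zeta_i^2/\kappa},\qquad\rho_{i+1}=\rho_i-\frac{\gamma_i\zeta_i}\kappa,\qquad\Delta_{i+1}=\det(z_i',r_{i+1}')=\Delta_i+\varepsilon\gamma_iy_i.$$

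Since $z_i^Tr_{i+1}=0$, Lagrange's identity gives $y_i\|r_{i+1}'\|^2=\Delta_{i+1}^2+\zeta_i^2\rho_{i+1}^2$. Also $y_{i+1}\|r_{i+1}'\|^2\ge\Delta_{i+1}^2$. Hence

$$y_{i+1}\ge y_i\big(1+\zeta_i^2\rho_{i+1}^2/\Delta_{i+1}^2\big)^{-1}. \tag{A.16}$$

Put $y_*=\frac14e^{-9/\varepsilon}$. Let $i+1\le3\kappa y_*/16$, and suppose that $\frac34\le\rho_j\le1$ for $j\le i$. For these $j$,

$$\zeta_j=\sum_{l\le j}\omega_l\rho_l\ge\tfrac34S_j\ge\tfrac34\zeta_j^2.$$

So $0<\zeta_j\le\frac43$ and $\zeta_j^2/\kappa\le y_*$.

If $j<i$ and $y_0,\dots,y_j\ge y_*$, then $\Delta_{j+1}\ge(j+1)\varepsilon/2$. By (A.16) and the product formula for $\sinh$,

$$y_{j+1}\ge\frac14\prod_{l\ge1}\Big(1+\frac{64}{9\varepsilon^2l^2}\Big)^{-1}\ge\frac14e^{-8\pi/(3\varepsilon)}\ge y_*.$$

Thus $\gamma_j\le1/y_*$ for all $j\le i$, and

$$1\ge\rho_{i+1}\ge1-\frac{4(i+1)}{3\kappa y_*}\ge\frac34.$$

By induction, $\|r_i\|\ge\frac34>\frac12\|g\|$ for all $i\le3\kappa e^{-9/\varepsilon}/64$. Since $3/64>1/22$, the theorem follows. ∎
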